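# WB-graphs at the minimax rate: how group sizes and within-group similarity determine the entrywise error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The within/between (WB) graph of Pircalabelu (2022) contrasts two clusters formed from $L$ Gaussian groups. Its stated sup-norm rate is $(L\log p/n_\dagger)^{1/2}$, where $n_\dagger$ is the smallest sample size. We determine the minimax rate for any number of groups, any sample sizes and any seminorm measure of similarity within the clusters. The rate is $\omega(\log p)+\omega(s\log p)^2$, where $s$ is the sparsity and $\omega$ is an explicit modulus of continuity of the design. It is attained by a computationally tractable estimator that adapts to the sparsity and to the degree of similarity, and needs neither incoherence nor sparse precision matrices. The matching lower bound holds for $3\le s\le p^\nu$ with $\nu<1/2$.

*Keywords:* Within/between group similarity, Differential networks, Minimax rates, Unbalanced designs

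## 1 Introduction

A Gaussian graphical model represents a vector $Y\sim N(0,\Sigma)$ of length $p$ by a graph whose edges are the non-zero off-diagonal entries of $\Sigma^{-1}$. Two populations can be compared through the difference of their precision matrices, called the differential network. This difference may be sparse when both graphs are dense, and Zhao et al. (2014) showed how to estimate it directly.

Each side of a comparison often consists of several related groups, such as age classes in an imaging study. Pircalabelu (2022) considers $L$ groups of sizes $n_1,\dots,n_L$, divided into clusters $G_1=\{1,\dots,K\}$ and $G_2=\{K+1,\dots,L\}$. The WB-graph is the support of

$$
\Delta_0=B^{-1}-A^{-1},\qquad A=\sum_{r\in G_1}\pi_r\Sigma^{(r)},\qquad B=\sum_{r\in G_2}\pi_r\Sigma^{(r)}. \tag{1}
$$

The theory in that paper uses equal weights $\pi_r$ within each cluster. We allow any known non-negative weights that sum to one in each cluster.

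Proposition 1 of Pircalabelu (2022) states a sup-norm bound of order $(L\log p/n_\dagger)^{1/2}$, with $n_\dagger=\min_r n_r$. It assumes that $\Delta_0$ is sparse, that its $\ell_1$ norm is bounded, and that $A$ and $B$ are incoherent. This bound deteriorates as groups are added, is governed by the smallest group, and does not improve when the groups within a cluster resemble one another.

We find the optimal dependence on all three features. With $K$ groups of size $n$ in each cluster, the leading term is $\{\log p/(Kn)\}^{1/2}$, even for $n=1$, so additional groups reduce the error. Unbalanced designs produce different rates. For sizes $1,4,9,\dots,K^2$, equal weights and no similarity assumption, the minimax rate is

$$
\min\Big\{1,\ \frac{(\log p)^{1/3}}{K}+\frac{(s\log p)^{2/3}}{K^2}\Big\}.
$$

## 2 Proposed procedure

We observe independent vectors $Y_1,\dots,Y_N$, of which $n_r\ge1$ have law $N(0,\Sigma^{(r)})$. Let $\mathcal I_g$ index the $N_g$ observations of cluster $g$. Throughout, $p\ge3$ and $\ell=\log p$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_{\rm op}$ is the spectral norm, and $e_a$ is a coordinate vector. We write $\|x\|_{(m)}$ for the Euclidean norm of the $m$ entries of $x$ that are largest in absolute value.

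The choice of weights matters even for consistency. The original estimator pools the groups in proportion to their sizes, whereas its target uses equal weights. For example, take $K=2$, $L=3$, sizes $(3n,n,n)$ and

$$
\Sigma^{(1)}=I+\tfrac12e_1e_1^{\mathsf T},\qquad \Sigma^{(2)}=I-\tfrac12e_1e_1^{\mathsf T},\qquad \Sigma^{(3)}=I+e_2e_2^{\mathsf T}.
$$

Then $\Delta_{0,11}=0$, but the pooled matrix of the first cluster tends to $I+\frac14e_1e_1^{\mathsf T}$. For fixed $p$ and vanishing regularization, the estimated entry therefore tends to $1/5$. The original bound thus needs a balance assumption or a size-weighted target. Using the weights $\pi_r$ removes this bias, but can give too much influence to small groups.

**Weights.** Similarity in cluster $g$ is measured by a seminorm $\rho_g$ on $\mathbb R^{G_g}$ that vanishes on constant vectors. Examples are the range $\max_r\theta_r-\min_r\theta_r$, the increment $\max_r|\theta_{r+1}-\theta_r|$ for groups ordered by age, and $\rho_g=0$ when no similarity is to be exploited. Put $\rho_g^*(y)=\sup\{y^{\mathsf T}\theta:\rho_g(\theta)\le1\}\in[0,\infty]$.

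For $t\ge\ell$ and $0<\epsilon\le1$, solve in each cluster the convex program

$$
\min_{w,y}\ \rho_g^*(y)\quad\text{s.t.}\quad \|\pi-w-y\|_1+\Big(t\sum_{r\in G_g}w_r^2/n_r\Big)^{1/2}\le\epsilon. \tag{2}
$$

Take $w=0$ if the minimum is infinite. Give each observation $i$ of group $r$ the weight $\alpha_i=w_r/n_r$ if $|w_r|/n_r\le\epsilon/t$, and $\alpha_i=0$ otherwise. We call these the *$(t,\epsilon)$-weights*. They do not depend on the data, and

$$
\sum_{i\in\mathcal I_g}\alpha_i^2\le\epsilon^2/t,\qquad \max_i|\alpha_i|\le\epsilon/t. \tag{3}
$$

**Folds.** Draw independent uniform labels $U_i$ on $(0,3]$, and let fold $j$ contain the observations with $U_i\in(j-1,j]$. This requires no minimum group size. The *fold matrix* of cluster $g$ is

$$
3\sum_{i\in\mathcal I_g:\ U_i\in(j-1,j]}\alpha_iY_iY_i^{\mathsf T}.
$$

Fix a tolerance $\epsilon\in(0,1]$. For $m=1,\dots,p$, let $\hat A_m,\hat B_m$ be the matrices of fold 2 with $(m\ell,\epsilon)$-weights. Let $\tilde A,\tilde B$ be those of fold 3 with $(\ell,\epsilon^2)$-weights. The nuisance quantities and the final estimate thus use different weightings of the groups.

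The estimator rests on the identity $A\Delta_0B=A-B$. If $Au\approx e_a$ and $Bv\approx e_b$, then $u^{\mathsf T}(A-B)v\approx\Delta_{0,ab}$. Pilot estimates of two columns of $\Delta_0$ remove the first-order error of this approximation. The constants $C_1,\dots,C_4$ below are fixed in Appendix I.

**Step 1 (directions).** From fold 1, compute the candidates $u_{a,1},\dots,u_{a,p}$ of Section 3. The score of a candidate $u$ is the largest $j\in\{0,\dots,p\}$ such that

$$
\|\hat A_mu-e_a\|_{(m)}\le C_1\epsilon\quad\text{for all }1\le m\le j.
$$

Let $u_a$ be a candidate with the highest score. Construct $v_b$ in the same way from cluster 2.

**Step 2 (columns).** For each $b$ and $m$, solve

$$
\min\|\delta\|_1\quad\text{s.t.}\quad \|\delta\|_2\le M,\qquad \|\hat A_m\delta-(\hat A_m-\hat B_m)v_b\|_{(m)}\le C_2\epsilon, \tag{4}
$$

where $M$ is the constant of Section 4. Keep the $\min(2m,p)$ entries of the solution that are largest in absolute value, and call the result $\delta_{b,m}$. Set $\delta_{b,m}=0$ if (4) is infeasible. Define

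$$
\tilde Q_b(\delta)=\delta^{\mathsf T}\tilde A\delta-2\delta^{\mathsf T}(\tilde A-\tilde B)v_b.
$$

Let $\hat\delta_b=\delta_{b,m}$ for the smallest $m$ such that $\tilde Q_b(\delta_{b,m})\le\min_{m'}\tilde Q_b(\delta_{b,m'})+C_3\epsilon^2$.

**Step 3 (entries).** Compute

$$
W_{ab}=u_a^{\mathsf T}(\tilde A-\tilde B)v_b-(\tilde Au_a-e_a)^{\mathsf T}\hat\delta_b-\hat\delta_a^{\mathsf T}(\tilde Bv_b-e_b). \tag{5}
$$

Let $\hat\Delta_\epsilon$ be $(W+W^{\mathsf T})/2$ with its entries clipped to $[-M,M]$.

To select the tolerance, use the grid $\epsilon^2\in\{1,2^{-1},\dots,2^{-J}\}$ with $J=\lceil\frac12\log_2N\rceil$. Let $\hat\epsilon$ be the smallest grid value such that

$$
\|\hat\Delta_{\hat\epsilon}-\hat\Delta_\epsilon\|_\infty\le2C_4\epsilon^2\quad\text{for every grid value }\epsilon\ge\hat\epsilon. \tag{6}
$$

The final estimator is $\hat\Delta=\hat\Delta_{\hat\epsilon}$.

Besides Pircalabelu (2022), the closest results concern two homogeneous samples. Zhao et al. (2014) obtain a sup-norm bound under incoherence and a bounded $\ell_1$ norm. Yuan et al. (2017) assume irrepresentability instead, and their bound grows polynomially with the sparsity. Zhao et al. (2024) give a minimax rate in Frobenius norm under a norm bound on the difference. The debiased estimator of Hellstern et al. (2026) relies on consistent estimation of a column of the inverse Hessian. For several populations, Lee and Liu (2015) and Bhowal et al. (2026) estimate the individual sparse precision matrices. None of these works gives the optimal dependence on sample sizes and similarity for the target (1).

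Several ingredients are borrowed:

- The duality between optimal weights and a modulus of continuity is that of Donoho (1994). De Chaisemartin (2021) studies such weights for scalar averages over groups.
- Program (4) is a variant of the Dantzig selector (Candès and Tao, 2007), and (6) is the rule of Lepski (1991).
- Correction (5) follows the debiasing idea of Zhang and Zhang (2014). Directions that solve their equations only approximately appear in Javanmard and Montanari (2014).
- The lower bound adapts the sparse mixtures of Ren et al. (2015) and Cai and Guo (2017), which give a term $s\log p/n$ in homogeneous models.

## 3 Computational aspects

The vector $A^{-1}e_a$ may be dense, and we do not estimate it. We only need a bounded vector $u$ for which the population residual $Au-e_a$ is small.

Fix $a$ and $m$, take the $(m\ell,\epsilon)$-weights, and set

$$
T=\lceil m\ell/\epsilon^2\rceil,\qquad \lambda=(\ell/T)^{1/2},\qquad \gamma=c_1\lambda,\qquad \eta=c_2/(T\lambda),
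$$

where $c_1,c_2$ are small constants. With $k_i=\lceil TU_i\rceil$, divide fold 1 into batches and form

$$
S_k=3T\sum_{i\in\mathcal I_1:\ k_i=k}\alpha_iY_iY_i^{\mathsf T},\qquad k=1,\dots,T.
$$

Let $\mathcal Z=\{\pm e_1,\dots,\pm e_p\}$. Starting from $x_1=q_0=0$, compute for $k=1,\dots,T$

$$
z_k=\frac{\sum_{z\in\mathcal Z}z\exp(\gamma z^{\mathsf T}q_{k-1})}{\sum_{z\in\mathcal Z}\exp(\gamma z^{\mathsf T}q_{k-1})},\qquad q_k=q_{k-1}+S_kx_k-e_a,\qquad x_{k+1}=x_k-\eta z_k. \tag{7}
$$

The candidate $u_{a,m}$ is the projection of $T^{-1}\sum_{k\le T}x_k$ onto the Euclidean ball of radius $5M$. The candidates $v_{b,m}$ come from cluster 2 in the same way.

Recursion (7) combines exponential weights (Freund and Schapire, 1997) with a descent step, in the spirit of stochastic saddle-point methods (Nemirovski et al., 2009). Gupta et al. (2021) use a related online-to-batch argument to enforce many moment constraints. Here the batches are dependent and the observations have different laws, which Lemma 3 takes into account.

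One run of (7) costs $O\{p(N+T)\}$ operations, and $T\le1+2p\ell\sqrt N$ on the grid. Program (4) is a second-order cone program, and so is (2) for the three seminorms above. The procedure then uses polynomially many operations and cone programs of polynomial size.

## 4 Properties

Fix constants $M\ge2$ and $\tau>0$. For $1\le s\le p$ and $h_1,h_2\in[0,\infty)$, consider the following conditions.

**A1.** $\Sigma^{(r)}\preceq MI$ for all $r$, and $A,B\succeq M^{-1}I$.

**A2.** There is a set $V$ of at most $s$ nodes such that $\sum_{(a,b)\notin V\times V}|\Delta_{0,ab}|\le M$.

**A3.** For $g=1,2$ and every unit vector $x$, $\rho_g\big((x^{\mathsf T}\Sigma^{(r)}x)_{r\in G_g}\big)\le h_g$.

Condition A1 allows dense precision matrices. Condition A2 holds if $\Delta_0$ has at most $s$ non-zero entries, or only at most $s$ non-zero rows. It also holds with $s=1$ if $\|\Delta_0\|_1\le M$. Either half of condition C2 of Pircalabelu (2022) is therefore sufficient. Condition A3 always holds for some $h_1,h_2$, and only records the degree of similarity. For the range seminorm it says that $\|\Sigma^{(r)}-\Sigma^{(r')}\|_{\rm op}\le h_g$ within cluster $g$.

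Define

$$
\omega_g(t)=\max\Big\{\sum_{r\in G_g}\pi_r\theta_r:\ \|\theta\|_\infty\le1,\ \rho_g(\theta)\le h_g,\ \sum_{r\in G_g}n_r\theta_r^2\le t\Big\}, \tag{8}
$$

and put

$$
\omega=\max(\omega_1,\omega_2),\qquad \psi=\omega(\log p)+\omega(s\log p)^2.
$$

The function $\omega$ is non-decreasing, and rescaling $\theta$ gives $\omega(ct)\le\sqrt c\,\omega(t)$ for $c\ge1$. Constant vectors $\theta$ and the Cauchy–Schwarz inequality give

$$
\min\{1,(t/N_g)^{1/2}\}\le\omega_g(t)\le\min\Big\{1,\Big(t\sum_{r\in G_g}\pi_r^2/n_r\Big)^{1/2}\Big\}. \tag{9}
$$

**Proposition 1.** *The constants $c_1,c_2,C_1,\dots,C_4$ can be chosen depending only on $M$ and $\tau$ so that the following hold under A1–A3, for all $K$, $L$ and $n_1,\dots,n_L\ge1$.*

*(i) If $\max\{\omega(\ell),\omega(s\ell)^2\}\le\epsilon^2\le1$, then $\|\hat\Delta_\epsilon-\Delta_0\|_\infty\le C_4\epsilon^2$ with probability at least $1-p^{-\tau-2}$.*

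*(ii) If $N\le4^p$, then with probability at least $1-p^{-\tau}$,*

$$
\|\hat\Delta-\Delta_0\|_\infty\le6C_4\big\{\omega(\log p)+\omega(s\log p)^2\big\}.
$$

The estimator $\hat\Delta$ does not use $s$, $h_1$ or $h_2$. The restriction $N\le4^p$ only limits the size of the grid. The next result shows that the rate cannot be improved, even when these parameters are known.

**Proposition 2.** *Fix any design, weights $\pi$, seminorms $\rho_g$ and radii $h_g$. Let $\mathcal P$ contain the Gaussian models satisfying A1 and A3 for which $\Delta_0$ has at most $s$ non-zero entries. If $3\le s\le p^\nu$ with $\nu<1/2$, there is $c_\nu>0$, depending only on $\nu$, such that every possibly randomized estimator $\bar\Delta$ satisfies*

$$
\sup_{\mathcal P}P\big(\|\bar\Delta-\Delta_0\|_\infty\ge c_\nu\psi\big)\ge1/4.
$$

*With $\omega(\log p)$ in place of $\psi$, this holds for every $s\ge3$ with an absolute constant.*

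Thus $\psi$ is the minimax rate for $3\le s\le p^\nu$, with constants that do not depend on the design.

To compare with the original bound, put $K_*=\min(K,L-K)$. For equal or size-proportional weights $\pi$, (9) gives

$$
\omega(\log p)\le\Big(\frac{\log p}{K_*n_\dagger}\Big)^{1/2}=\frac1{(LK_*)^{1/2}}\Big(\frac{L\log p}{n_\dagger}\Big)^{1/2}. \tag{10}
$$

When $\|\Delta_0\|_1\le M$, Proposition 1 with $s=1$ gives an error of order $\omega(\log p)$. It therefore gains at least the factor $(LK_*)^{1/2}$, without sparsity or incoherence.

The original hypotheses do not imply A1, so we treat them separately as well. Let $\mu_A=\max_{a\ne b}|A_{ab}|$ and $\sigma_A=\max_aA_{aa}$, and define $\mu_B,\sigma_B$ likewise. Put

$$
\mu_0=\max(\mu_A\sigma_B,\mu_B\sigma_A),\qquad \sigma_{\min}=\min_{a,b}\{A_{aa}B_{aa},\ A_{aa}B_{bb}+2A_{ab}B_{ab}+A_{bb}B_{aa}\}.
$$

The incoherence condition is $8s\mu_0\le\sigma_{\min}$. This is condition C3 of Pircalabelu (2022), with the factors in $\mu_0$ paired across clusters as in Zhao et al. (2014), to whom C3 is attributed.

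**Proposition 3.** *Assume A3, that $A$ and $B$ are invertible, and that $\Sigma^{(r)}_{aa}\le M$ for all $r,a$. Suppose that $\Delta_0$ has $s$ non-zero entries, $\|\Delta_0\|_1\le M$ and $8s\mu_0\le\sigma_{\min}$. For $\omega(\ell)\le\epsilon\le1$, let $\check A,\check B$ be the sums $\sum_{i\in\mathcal I_g}\alpha_iY_iY_i^{\mathsf T}$ with $(\ell,\epsilon)$-weights. Let $\check\Delta$ minimize $\|\Delta\|_1$ over symmetric matrices subject to*

$$
\big\|\tfrac12(\check A\Delta\check B+\check B\Delta\check A)-\check A+\check B\big\|_\infty\le C_5\epsilon.
$$

*For suitable $C_5,C_6$ depending only on $M$ and $\tau$, we have $\|\check\Delta-\Delta_0\|_\infty\le C_6\epsilon/\sigma_{\min}$ with probability at least $1-p^{-\tau}$.*

Taking $\epsilon=\omega(\ell)$ gives the gain (10) under the original hypotheses. This order is again optimal, as noted at the end of the proof of Proposition 2.

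Thresholding turns Proposition 1 into a sign recovery result.

**Corollary 1.** *In the setting of Proposition 1(ii), let $\kappa\ge6C_4\psi$, and suppose that every non-zero entry of $\Delta_0$ exceeds $2\kappa$ in absolute value. With probability at least $1-p^{-\tau}$, $\hat\Delta_{ab}\,\mathrm I(|\hat\Delta_{ab}|>\kappa)$ has the same sign as $\Delta_{0,ab}$ for all $a,b$.*

Indeed, when the error is at most $\kappa$, every zero entry is removed and every other entry survives with its sign. Propositions 1 and 3 are proved in Appendix I, and Proposition 2 in Appendix II.

## 5 Examples of designs

For the range seminorm the modulus has a simple form.

**Proposition 4.** *Let $\rho_1$ be the range, $\pi_r=1/K$ on $G_1$, $n_1\le\dots\le n_K$ and $h=\min(h_1,1)$. Define*

$$
F(t)=\frac1K\min_{0\le j\le K}\Big\{jh+\Big(t\sum_{r=j+1}^K\frac1{n_r}\Big)^{1/2}\Big\},\qquad F_0(t)=\min\{1,(t/N_1)^{1/2}\}.
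$$

*Then $\max(F/2,F_0)\le\omega_1\le F+F_0$. The same holds with $h=1$ when $\rho_1=0$.*

The proof is in Appendix II. The index $j$ counts the small groups for which it is better to borrow from the rest of the cluster than to use their own data.

Table 1 gives three examples. The first row follows from (9). For the second, take $j=0$ or $j=K$ for the upper bound, and separate $j\le K/4$ from $j>K/4$ for the lower bound. For the third, $\sum_{r=j+1}^Kr^{-2}\asymp1/(j+1)$ when $j<K/2$, and the best $j$ has order $\min(K,t^{1/3})$.

| Group sizes | Similarity | $\omega(t)$ | Minimax rate $\psi$ |
|---|---|---|---|
| all equal to $n$ | any | $\sqrt{\frac t{Kn}}$ | $\sqrt{\frac\ell{Kn}}+\frac{s\ell}{Kn}$ |
| half $n$, half $n'\ge n$ | range at most $h\le1$ | $\sqrt{\frac t{Kn'}}+\min\big(h,\sqrt{\frac t{Kn}}\big)$ | $\sqrt{\frac\ell{Kn'}}+\frac{s\ell}{Kn'}+\min\big(h,\sqrt{\frac\ell{Kn}}\big)+\min\big(h^2,\frac{s\ell}{Kn}\big)$ |
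| $1,4,9,\dots,K^2$ | none | $t^{1/3}/K$ | $\ell^{1/3}/K+(s\ell)^{2/3}/K^2$ |

Table 1: Two clusters of $K$ groups with the same design and equal weights $\pi$, for $t\ge1$ and $3\le s\le p^\nu$. Entries hold up to constants and are truncated at one.

In the second design, similarity enters at two scales. It reduces the second-order contribution of the small groups once $h^2<s\ell/(Kn)$. It reduces their first-order contribution only once $h^2<\ell/(Kn)$.

In the third design, uniformly consistent estimation is possible exactly when $s\log p=o(K^3)$, although the unbiased pooled matrices have an effective sample size of order only $K^2$. Because the rate grows as $s^{2/3}$, no effective sample size $n_*$ independent of $s$ puts it in the form $(\ell/n_*)^{1/2}+s\ell/n_*$.

## 6 Discussion

The number of groups, their sizes and their similarity affect the entrywise risk of a WB-graph through the single function $\omega$. Its value at $\log p$ gives the first-order error. The square of its value at $s\log p$ gives the cost of not knowing the support. There is no intrinsic $\sqrt L$ penalty.

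We have not shown that the second term is necessary when $s$ is close to or above $\sqrt p$. The procedure needs the bound $M$, its constants have not been optimized, and we make no claim about its numerical performance. Serial dependence, as in fMRI recordings, would require further arguments.

## Appendix I

Below, $C$ denotes constants depending only on $M$ and $\tau$, and $\epsilon_0>0$ is a sufficiently small constant of the same kind. Statements for cluster 1 apply equally to cluster 2. Sums over $i$ run over $\mathcal I_1$, $r(i)$ is the group of observation $i$, and $\Sigma_i=\Sigma^{(r(i))}$. We use two standard inequalities.

- *Bernstein's inequality* (Vershynin, 2018, Theorem 2.8.2). If $X_i$ are independent and $\mathrm E\exp(|X_i|/\sigma)\le2$, then with probability at least $1-2e^{-x}$,
$$\Big|\sum_i\alpha_i(X_i-\mathrm EX_i)\Big|\le C\sigma(\sqrt x\|\alpha\|_2+x\|\alpha\|_\infty).$$
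A product of two centred Gaussian variables satisfies the moment condition with $\sigma$ a constant multiple of the product of their standard deviations.
- *Matrix Hoeffding inequality* (Tropp, 2012, Theorem 1.3). If $X_i$ are independent centred symmetric $p\times p$ matrices with $\|X_i\|_{\rm op}\le\sigma_i$ and $\sum_i\sigma_i^2\le\sigma^2$, then $P(\|\sum_iX_i\|_{\rm op}\ge y)\le2p\,e^{-y^2/(8\sigma^2)}$.

**Lemma 1.** *Suppose $\omega(t)\le\epsilon$. For every $\theta$ with $\|\theta\|_\infty\le M$ and $\rho_1(\theta)\le h_1$, the $(t,\epsilon)$-weights satisfy*

$$
\Big|\sum_i\alpha_i\theta_{r(i)}-\sum_{r\in G_1}\pi_r\theta_r\Big|\le3M\epsilon.
$$

*In particular, under A1 and A3, $\bar A=\sum_i\alpha_i\Sigma_i$ satisfies $\|\bar A-A\|_{\rm op}\le3M\epsilon$.*

*Proof.* The three constraints in (8) define closed symmetric convex sets, so zero belongs to the relative interior of each. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Hence there are $w',y'$ with $\rho_1^*(y')<\infty$ and

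$$
\|\pi-w'-y'\|_1+h_1\rho_1^*(y')+\Big(t\sum_r(w_r')^2/n_r\Big)^{1/2}=\omega_1(t)\le\epsilon.
$$

This pair is feasible for (2), so the solution $(w,y)$ of (2) has $h_1\rho_1^*(y)\le\epsilon$. Consequently,

$$
|(\pi-w)^{\mathsf T}\theta|\le M\|\pi-w-y\|_1+h_1\rho_1^*(y)\le(M+1)\epsilon.
$$

Over the groups whose weights are set to zero, $\sum|w_r|\le(t/\epsilon)\sum_rw_r^2/n_r\le\epsilon$. Discarding them adds at most $M\epsilon$. For the last claim, take $\theta_r=x^{\mathsf T}\Sigma^{(r)}x$ with $\|x\|_2=1$. □

**Lemma 2.** *Assume A1, A3 and $\omega(t)\le\epsilon\le1$, where $t=m\ell$ and $1\le m\le p$. Let $\hat A$ be a fold matrix with $(t,\epsilon)$-weights. Let the vectors $x,y$ be functions of the labels and of the observations outside that fold. For every $D\ge7$:*

*(i) With probability at least $1-4e^{-Dt}$, $|y^{\mathsf T}(\hat A-A)x|\le CD\epsilon\|x\|_2\|y\|_2$.*

*(ii) With probability at least $1-8e^{-(D-6)t}$, both $\|(\hat A-A)x\|_{(m)}\le CD\epsilon\|x\|_2$ and $|z^{\mathsf T}(\hat A-A)z'|\le CD\epsilon$ for all $m$-sparse unit vectors $z,z'$.*

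*Proof.* The matrix $\mathrm E(\hat A\mid U)-\bar A$ is a sum of independent centred matrices with norms at most $2M|\alpha_i|$. By (3) and the matrix Hoeffding inequality, its norm exceeds $8M\sqrt D\epsilon$ with probability at most $2pe^{-2Dt}\le2e^{-Dt}$.

Now condition on the labels and the other folds. Bernstein's inequality at level $Dt$, together with (3), gives

$$
|y^{\mathsf T}\{\hat A-\mathrm E(\hat A\mid U)\}x|\le CD\epsilon\|x\|_2\|y\|_2
$$

with probability at least $1-2e^{-Dt}$. Adding the bias from Lemma 1 proves (i).

For (ii), take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $m$. Their union has at most $(9p)^m\le e^{3t}$ points. Apply (i) to $x$ and each net point, and to each pair of net points. Each supremum in (ii) is at most twice the corresponding maximum over the net. □

**Lemma 3.** *Assume A1, A3 and $\omega(m\ell)\le\epsilon\le\epsilon_0$. For suitable $c_1,c_2$, we have $\|Au_{a,m}-e_a\|_{(m)}\le C\epsilon$ with probability at least $1-p^{-\tau-5}$.*

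*Proof.* Since $m\ell/\epsilon^2\le T\le2m\ell/\epsilon^2$, (3) gives

$$
\sum_i\alpha_i^2\le2/T,\qquad |\alpha_i|\le\sqrt2/(T\lambda),\qquad \lambda\le\epsilon/\sqrt m. \tag{11}
$$

By Lemma 1, $(2M)^{-1}I\preceq\bar A\preceq2MI$. The function $f(x)=\frac12x^{\mathsf T}\bar Ax-e_a^{\mathsf T}x$ is therefore at least $\|x\|_2^2/(4M)-\|x\|_2$. In particular,

$$
f\ge-M,\qquad\text{and}\qquad f(x)\le M\ \Longrightarrow\ \|x\|_2\le5M. \tag{12}
$$

*Conditional means of the batches.* Let $\mathcal F_k$ be generated by the membership of the first $k$ batches and the observations in them. Given $\mathcal F_{k-1}$, the unused observations are independent and retain their laws. Each enters batch $k$ independently with probability $p_k=1/(3T-k+1)\le1/(2T)$. Thus

$$
A_k:=\mathrm E(S_k\mid\mathcal F_{k-1})=\sum_i\xi_{ik}\alpha_i\Sigma_i,\qquad \xi_{ik}=3Tp_k\,\mathrm I(k_i\ge k).
$$

The variables $\xi_{ik}$ lie in $[0,3/2]$, have mean one, are independent over $i$, and are martingales in $k$.

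Put $\sigma^2=2M^2/T$. Apply Doob's inequality to the submartingale $(\|A_k-\bar A\|_{\rm op}-y)_+$, and the matrix Hoeffding inequality at $k=T$. This gives

$$
P\Big(\max_{k\le T}\|A_k-\bar A\|_{\rm op}\ge y+\sigma\Big)\le\frac{2p}{\sigma}\int_y^\infty e^{-x^2/(8\sigma^2)}dx\le\frac{8p\sigma}{y}e^{-y^2/(8\sigma^2)}.
$$

Taking $y=C\sigma\sqrt\ell$, we obtain with probability at least $1-\frac12p^{-\tau-5}$ that

$$
\max_{k\le T}\|A_k-\bar A\|_{\rm op}\le C\lambda. \tag{13}
$$

On this event $\max_k\|A_k\|_{\rm op}\le3M$, because $\lambda\le\epsilon_0$.

*A moment generating function bound.* Let $\zeta$ be the largest $k\le T$ such that $\|x_j\|_2\le5M$ and $\|A_j\|_{\rm op}\le3M$ for all $j\le k$. Then $\zeta\ge1$ and $\{k\le\zeta\}\in\mathcal F_{k-1}$. Put $g_k=A_kx_k-e_a$, so that $\|g_k\|_\infty\le C$ on $\{k\le\zeta\}$.

Work on this event, conditionally on $\mathcal F_{k-1}$, and fix $z\in\mathcal Z$. For unused $i$, let $X_i=(z^{\mathsf T}Y_i)(Y_i^{\mathsf T}x_k)$ and $\vartheta_i=3T\gamma\alpha_i$. We have $\mathrm E\exp(|X_i|/C)\le2$, and $|\vartheta_i|\le3\sqrt2c_1$ by (11). Fix $c_1$ small enough that

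$$
\mathrm Ee^{\vartheta_iX_i}\le1+\vartheta_i\mathrm EX_i+C\vartheta_i^2.
$$

The conditional expectation of $\exp(\gamma z^{\mathsf T}S_kx_k)$ is the product over unused $i$ of $1+p_k(\mathrm Ee^{\vartheta_iX_i}-1)$. Since $p_k\sum_i\vartheta_i^2\le9\gamma^2$, it follows that

$$
\mathrm E\big[e^{\gamma z^{\mathsf T}(q_k-q_{k-1})}\mid\mathcal F_{k-1}\big]\le\exp(\gamma z^{\mathsf T}g_k+C\gamma^2). \tag{14}
$$

*Control of the accumulated residual.* Let $\Phi_k=(2p)^{-1}\sum_{z\in\mathcal Z}\exp(\gamma z^{\mathsf T}q_k)$. Average (14) under the distribution on $\mathcal Z$ proportional to $\exp(\gamma z^{\mathsf T}q_{k-1})$, whose mean is $z_k$. Hoeffding's lemma for the bounded variable $z^{\mathsf T}g_k$ gives, on $\{k\le\zeta\}$,

$$
\mathrm E(\Phi_k\mid\mathcal F_{k-1})\le\Phi_{k-1}\exp(\gamma z_k^{\mathsf T}g_k+C\gamma^2).
$$

The following $2p+1$ processes, stopped at $\zeta$, are therefore non-negative supermartingales starting at one:

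$$
\Phi_k\exp\Big(-\gamma\sum_{j\le k}z_j^{\mathsf T}g_j-Ck\gamma^2\Big),\qquad \exp\Big\{\gamma z^{\mathsf T}\Big(q_k-\sum_{j\le k}g_j\Big)-Ck\gamma^2\Big\}\quad(z\in\mathcal Z).
$$

By the maximal inequality, all stay below $p^{\tau+8}$ with probability at least $1-\frac12p^{-\tau-5}$. Now use $\log\Phi_k\ge\gamma\|q_k\|_\infty-\log(2p)$, $T\gamma^2=c_1^2\ell$ and $\ell/\gamma=T\lambda/c_1$. For all $k\le\zeta$,

$$
\Big\|\sum_{j\le k}g_j\Big\|_\infty\le\|q_k\|_\infty+CT\lambda\le\sum_{j\le k}z_j^{\mathsf T}g_j+CT\lambda.
$$

On (13), $\|g_j-\nabla f(x_j)\|_\infty\le C\lambda$ for $j\le\zeta$. Since $\|z_j\|_1\le1$,

$$
\Big\|\sum_{j\le\zeta}\nabla f(x_j)\Big\|_\infty\le\sum_{j\le\zeta}z_j^{\mathsf T}\nabla f(x_j)+C'T\lambda, \tag{15}
$$

where $C'$ does not depend on $c_2$.

*Descent.* The update of $x_j$ gives $f(x_{j+1})\le f(x_j)-\eta z_j^{\mathsf T}\nabla f(x_j)+M\eta^2$. Sum over $j\le\zeta$ and use (15), $f(x_1)=0$ and $T\eta^2=c_2^2/\ell$. For small enough $c_2$,

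$$
f(x_{\zeta+1})+\eta\Big\|\sum_{j\le\zeta}\nabla f(x_j)\Big\|_\infty\le C'c_2+Mc_2^2\le M. \tag{16}
$$

By (12), $\|x_{\zeta+1}\|_2\le5M$. Together with (13), this forces $\zeta=T$. The projection defining $u_{a,m}$ then has no effect.

Because $\nabla f$ is affine and $f\ge-M$, (16) gives $\|\bar Au_{a,m}-e_a\|_\infty\le2M\lambda/c_2$. Finally, by (11) and Lemma 1,

$$
\|Au_{a,m}-e_a\|_{(m)}\le2M\sqrt m\,\lambda/c_2+5M\|A-\bar A\|_{\rm op}\le C\epsilon.\qquad\square
$$

**Proof of Proposition 1.** Condition A1 gives $\|\Delta_0\|_{\rm op}\le M$. If $\epsilon>\epsilon_0$, clipping bounds the error by $2M\le2M\epsilon_0^{-2}\epsilon^2$. We therefore assume $\epsilon\le\epsilon_0$.

*Reduction.* Replace $s$ by $\max\{s,\min(p,\lfloor\epsilon^{-2}\rfloor)\}$, and enlarge $V$ to this size. The bound $\omega(s\ell)\le\epsilon$ persists because $\omega(\ell/\epsilon^2)\le\omega(\ell)/\epsilon\le\epsilon$. Now either $V$ contains every node or $s\ge\epsilon^{-2}/2$. In both cases the columns $\delta_b^0=\Delta_0e_b$ satisfy

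$$
\|(\delta_b^0)_{V^c}\|_1\le2M\sqrt s\,\epsilon. \tag{17}
$$

Splitting $\Delta_0$ into its $V\times V$ block and the remainder gives, for all $x,y$,

$$
|x^{\mathsf T}\Delta_0y|\le M\|x_V\|_2\|y_V\|_2+M\|x\|_\infty\|y\|_\infty\le2M\|x\|_{(s)}\|y\|_{(s)}. \tag{18}
$$

In particular, $\|\Delta_0y\|_2\le2M\|y\|_{(s)}$.

Put $\|d\|_*=\|d\|_2+s^{-1/2}\|d\|_1$. Sort the entries of $d$ by absolute value and divide them into blocks of size $s$. This writes $d$ as a sum of $s$-sparse vectors whose Euclidean norms add to at most $\|d\|_*$. Hence

$$
|x^{\mathsf T}d|\le\|x\|_{(s)}\|d\|_*. \tag{19}
$$

*The favourable event.* We have $\omega(m\ell)\le\epsilon$ for all $m\le s$, and $\omega(\ell)\le\epsilon^2$. Apply Lemma 3, and Lemma 2 with a large constant $D$, and take a union bound over $O(p^4)$ events. With probability at least $1-p^{-\tau-2}$, the following statements and their analogues for cluster 2 hold.

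- **(E1)** $\|Au_{a,s}-e_a\|_{(s)}\le C\epsilon$ for every $a$.
- **(E2)** $\|(\hat A_m-A)x\|_{(m)}\le C\epsilon$ for every $m\le s$ and every $x$ among the vectors $u_{a,m'}$, $v_{a,m'}$ and $\delta_a^0$. Also, by the block decomposition, $|d^{\mathsf T}(\hat A_s-A)d|\le C\epsilon\|d\|_*^2$ for every $d$.
- **(E3)** $|x^{\mathsf T}(\tilde A-A)y|\le C\epsilon^2$ for all $x,y$ among the vectors $u_a$, $v_a$ and $\delta_{a,m}$.

Lemma 2 applies because the listed vectors in (E2) do not use the observations of fold 2, and those in (E3) do not use fold 3. All have norm at most $5M$, so the constants above do not depend on $C_1,C_2,C_3$. We now choose these three constants in order.

*Directions.* By (E1) and (E2), $u_{a,s}$ has score at least $s$ when $C_1$ is large. The selected $u_a$ therefore passes the test at $m=s$. Applying (E2) again, and arguing likewise for $v_b$, the residuals $\varphi_a=Au_a-e_a$ and $\varphi_b'=Bv_b-e_b$ satisfy

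$$
\|\varphi_a\|_{(s)}\le C\epsilon,\qquad\|\varphi_b'\|_{(s)}\le C\epsilon. \tag{20}
$$

*Columns.* Let $\beta_b=\Delta_0Bv_b$. Then $A\beta_b=(A-B)v_b$, and $\|\beta_b-\delta_b^0\|_2=\|\Delta_0\varphi_b'\|_2\le C\epsilon$. Moreover,

$$
\hat A_s\delta_b^0-(\hat A_s-\hat B_s)v_b=A(\delta_b^0-\beta_b)+(\hat A_s-A)(\delta_b^0-v_b)+(\hat B_s-B)v_b.
$$

By (E2), $\delta_b^0$ is feasible for (4) at $m=s$ when $C_2$ is large.

Write the solution of that program as $\delta_b^0+d$. Minimality of its $\ell_1$ norm gives $\|d_{V^c}\|_1\le\|d_V\|_1+2\|(\delta_b^0)_{V^c}\|_1$. By (17), $\|d\|_*\le3\|d\|_2+4M\epsilon$. Feasibility of both vectors gives $\|\hat A_sd\|_{(s)}\le2C_2\epsilon$. Therefore, by (19) and (E2),

$$
M^{-1}\|d\|_2^2\le d^{\mathsf T}Ad\le2C_2\epsilon\|d\|_*+C\epsilon\|d\|_*^2.
$$

For small $\epsilon_0$ this implies $\|d\|_2\le C\epsilon$.

Keep the entries of $\delta_b^0$ in $V$ and its $s$ largest other entries. By (17), the resulting $2s$-sparse vector is within $2M\epsilon$ of $\delta_b^0$. Since $\delta_{b,s}$ is a best $2s$-sparse approximation of $\delta_b^0+d$,

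$$
\|\delta_{b,s}-\delta_b^0\|_2\le2\|d\|_2+2M\epsilon\le C\epsilon.
$$

By (E3), every candidate $\delta=\delta_{b,m}$ satisfies

$$
\big|\tilde Q_b(\delta)+\beta_b^{\mathsf T}A\beta_b-(\delta-\beta_b)^{\mathsf T}A(\delta-\beta_b)\big|\le C\epsilon^2. \tag{21}
$$

Thus $m=s$ meets the selection criterion when $C_3$ is large. It follows that $\hat\delta_b$ has at most $2s$ non-zero entries and $\tilde Q_b(\hat\delta_b)\le\tilde Q_b(\delta_{b,s})+C_3\epsilon^2$. By (21) and A1, $\|\hat\delta_b-\beta_b\|_2\le C\epsilon$.

For $d_b=\hat\delta_b-\delta_b^0$ we have $\|d_b\|_1\le\sqrt{3s}\|d_b\|_2+\|(\delta_b^0)_{V^c}\|_1$. Hence

$$
\|d_b\|_*\le C\epsilon. \tag{22}
$$

*Entries.* Substituting $u_a^{\mathsf T}(A-B)v_b=(e_a+\varphi_a)^{\mathsf T}\Delta_0(e_b+\varphi_b')$ into (5) gives

$$
\begin{aligned}
W_{ab}-\Delta_{0,ab}={}&\varphi_a^{\mathsf T}\Delta_0\varphi_b'-\varphi_a^{\mathsf T}d_b-d_a^{\mathsf T}\varphi_b'\\
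&+u_a^{\mathsf T}(\tilde A-A)(v_b-\hat\delta_b)-(u_a+\hat\delta_a)^{\mathsf T}(\tilde B-B)v_b.
\end{aligned}
$$

The first three terms are at most $C\epsilon^2$ in absolute value by (18)–(20) and (22). The last two obey the same bound by (E3). Symmetrizing and clipping cannot increase the maximum error. This fixes $C_4$ and proves (i).

*Choice of tolerance.* By (9), $\psi_*=\max\{\omega(\ell),\omega(s\ell)^2\}$, computed with the original $s$, lies in $[N^{-1/2},1]$. Some grid value therefore satisfies $\psi_*\le\epsilon_*^2\le2\psi_*$.

If $N\le4^p$, the grid has at most $p+1$ points. Part (i) then holds at all grid values $\epsilon\ge\epsilon_*$ with probability at least $1-p^{-\tau}$. On this event $\epsilon_*$ satisfies (6), so $\hat\epsilon\le\epsilon_*$. Applying (6) with $\epsilon=\epsilon_*$ gives

$$
\|\hat\Delta-\Delta_0\|_\infty\le3C_4\epsilon_*^2\le6C_4\psi.\qquad\square
$$

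**Proof of Proposition 3.** Fix $a,b$ and put $\theta_r=\Sigma^{(r)}_{ab}$, so that $\|\theta\|_\infty\le M$. For $a\ne b$,

$$
2\theta_r=x_+^{\mathsf T}\Sigma^{(r)}x_+-x_-^{\mathsf T}\Sigma^{(r)}x_-,\qquad x_\pm=(e_a\pm e_b)/\sqrt2.
$$

Thus A3 gives $\rho_g(\theta)\le h_g$, and for $a=b$ this is immediate. Lemma 1, Bernstein's inequality and a union bound yield $\|\check A-A\|_\infty+\|\check B-B\|_\infty\le C\epsilon$ with probability at least $1-p^{-\tau}$.

Let $\Gamma(D)=(ADB+BDA)/2$, and let $\check\Gamma$ be its empirical version. On this event, $\|\check\Gamma(D)-\Gamma(D)\|_\infty\le C\epsilon\|D\|_1$ for all $D$. Since $\Gamma(\Delta_0)=A-B$, the matrix $\Delta_0$ is feasible for large $C_5$. Hence $D=\check\Delta-\Delta_0$ satisfies

$$
\|D\|_1\le\min(2M,\,2s\|D\|_\infty),\qquad\|\Gamma(D)\|_\infty\le C\epsilon.
$$

In $\Gamma(D)_{ab}$, the total coefficient of $D_{ab}=D_{ba}$ is at least $\sigma_{\min}/2$. Every other entry of $D$ has a coefficient of absolute value at most $\mu_0$. At a pair maximizing $|D_{ab}|$, we obtain

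$$
C\epsilon\ge(\sigma_{\min}/2-2s\mu_0)\|D\|_\infty\ge\sigma_{\min}\|D\|_\infty/4.\qquad\square
$$

## Appendix II

**Proof of Proposition 2.** Fix an integer $1\le m\le p^\nu$ and a number $c>0$ with $c^2\le(1-2\nu)/16$. By symmetry, assume $\omega(m\ell)=\omega_1(m\ell)$. Let $\theta$ attain (8) at $t=m\ell$, and put $\mu=c\,\omega(m\ell)$.

Under $P_0$, every covariance matrix is $I$, so $\Delta_0=0$. For the alternatives, let $z$ equal $m^{-1/2}$ on a uniformly chosen $m$-subset of $\{2,\dots,p\}$, and zero elsewhere. Under $P_z$, keep $\Sigma^{(r)}=I$ in cluster 2, and in cluster 1 set

$$
\Sigma^{(r)}=I+c\theta_rE_z,\qquad E_z=e_1z^{\mathsf T}+ze_1^{\mathsf T}+\mu zz^{\mathsf T}.
$$

Since $\|cE_z\|_{\rm op}\le1/2$, condition A1 holds. For a unit vector $x$, $x^{\mathsf T}\Sigma^{(r)}x=1+(cx^{\mathsf T}E_zx)\theta_r$, so A3 holds too.

We have $A=I+\mu E_z$ and $B=I$. Inverting on the span of $e_1$ and $z$ gives

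$$
\Delta_0=\mu(e_1z^{\mathsf T}+ze_1^{\mathsf T})-\mu^2e_1e_1^{\mathsf T}.
$$

This matrix has $2m+1$ non-zero entries and sup-norm $\Lambda=\max(\mu/\sqrt m,\mu^2)$.

Let $\bar P$ be the average of the laws $P_z$. For centred Gaussian densities $f_\Sigma$ with $\Sigma^{-1}+\Sigma'^{-1}\succ I$,

$$
\int f_\Sigma f_{\Sigma'}/f_I=\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-1/2}.
$$

Take independent copies $z,z'$ whose supports share $H$ points. Put $\varrho=z^{\mathsf T}z'=H/m$ and $y=c^2\theta_r^2\le1/16$. Sylvester's determinant identity gives

$$
\det(I-yE_zE_{z'})=\det\Big\{I_2-y\begin{pmatrix}0&\varrho\\1&\mu\varrho\end{pmatrix}^{2}\Big\}=1-y(2\varrho+\mu^2\varrho^2)+y^2\varrho^2\ge1-3y\varrho.
$$

Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and $\sum_rn_r\theta_r^2\le m\ell$,

$$
1+\chi^2(\bar P,P_0)\le\mathrm E\exp\Big(3c^2\varrho\sum_rn_r\theta_r^2\Big)\le\mathrm E\,p^{3c^2H}.
$$

The expectation of a convex function of the hypergeometric variable $H$ is at most that for a binomial variable with parameters $m$ and $m/(p-1)$ (Hoeffding, 1963, Theorem 4). Therefore

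$$
\mathrm E\,p^{3c^2H}\le\exp\{2p^{2\nu-1}(p^{3c^2}-1)\}\le\exp\{6c^2/(1-2\nu)\}<2.
$$

The middle inequality uses the convexity of $x\mapsto p^x-1$ on $[0,1-2\nu]$.

The total variation distance between $\bar P$ and $P_0$ is thus at most $1/2$. Consider the test that rejects $P_0$ when $\|\bar\Delta\|_\infty\ge\Lambda/2$. Its two error probabilities add to at least $1/2$. Under $P_0$ or some $P_z$, the estimation error is consequently at least $\Lambda/2$ with probability at least $1/4$.

The choice $m=1$ is available for every $s\ge3$, for instance with $\nu=1/4$, and gives $\Lambda=c\,\omega(\ell)$. If $3\le s\le p^\nu$, the choice $m=\lfloor(s-1)/2\rfloor\ge s/4$ gives $\Lambda\ge c^2\omega(s\ell)^2/4$. Taking the larger of the two bounds proves the proposition.

For $m=1$ and $c\le1/24$, the alternatives have three non-zero entries, $\|\Delta_0\|_1\le1$, $\sigma_{\min}\ge1$ and $\mu_0\le1/24$. These models and $P_0$ therefore also satisfy the hypotheses of Proposition 3. □

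**Proof of Proposition 4.** Let $\theta$ be feasible in (8), and put $\theta_0=\max(0,\min_r\theta_r)$. Then $\theta_0\le F_0(t)$ and $\theta_r-\theta_0\le\min(h,|\theta_r|)$. Bound the first $j$ differences by $h$, and the sum of the others by the Cauchy–Schwarz inequality. This gives $\omega_1\le F_0+F$.

The bound $\omega_1\ge F_0$ is part of (9). If $N_1h^2\le t$, the constant vector with entries $h$ is feasible, so $\omega_1(t)\ge h\ge F(t)$.

Otherwise, choose $x>0$ such that $\theta_r=\min(h,x/n_r)$ satisfies $\sum_rn_r\theta_r^2=t$. This vector is feasible. Its entries equal to $h$ are the first $j$, for some $j$. With $\Theta=\sum_r\theta_r$, we have

$$
jh\le\Theta,\qquad x\sum_{r>j}n_r^{-1}\le\Theta,\qquad t\le x\Theta.
$$

The last two inequalities give $t\sum_{r>j}n_r^{-1}\le\Theta^2$. Hence $F(t)\le2\Theta/K\le2\omega_1(t)$. □

## References

Bhowal, S. R., Paul, D., Basak, G. K., and Das, S. (2026). Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

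Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45(2):615–646.

Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35(6):2313–2351.

de Chaisemartin, C. (2021). Trading-off bias and variance when the size of the treatment effect is bounded. arXiv:2105.08766.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139.

Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. (2021). Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739.

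Hellstern, M., Kim, B., and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Lee, W. and Liu, Y. (2015). Joint estimation of multiple precision matrices with common structures. *Journal of Machine Learning Research*, 16:1035–1062.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609.

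Pircalabelu, E. (2022). WB-graphs: a within versus between group similarity interplay. LIDAM Discussion Paper ISBA 2022/07, UCLouvain.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43(3):991–1026.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, H., Xi, R., Chen, C., and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 104(4):755–770.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1):217–242.

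Zhao, B., Ma, C., and Kolar, M. (2024). Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T., and Li, H. (2014). Direct estimation of differential networks. *Biometrika*, 101(2):253–268.
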